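# THE ROTATION COST OF NEARLY MAXIMIZING A SEMICONTRAST FOR STATIONARY FIELDS WITH SMOOTH SPECTRA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An orthogonal transform is applied to a large window of a stationary field on $\mathbb Z^d$ with a $C^\infty$ spectrum. We determine how many real plane rotations per sample are needed to bring a smooth, strongly convex additive semicontrast within $\varepsilon$ of its Karhunen-Loève value. The answer is $(\bar\rho/8+o(1))\log_2(1/\varepsilon)$, where $\bar\rho$ is the mean rank of the bordered Hessian of the spectrum. The lower bound covers all products of rotations and signed permutations. It is attained by a tree of sheared ideal subbands. For analytic spectra which vary in every direction, the constant is $(d+1)/8$. For these spectra, an ideal equal subband analysis is optimal to first order when $d=1$, whereas separable bases lose a factor of at least $2d/(d+1)$ when $d\ge2$.

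## 1. INTRODUCTION

Let $(X_t)_{t\in\mathbb Z^d}$ be a real, centered, second-order stationary field, with covariance function $\gamma$ and spectral density $S$ on $\mathbb T^d=(\mathbb R/\mathbb Z)^d$. Its $N=n^d$ samples in $\{1,\dots,n\}^d$ form a vector $\mathbf X$ with covariance matrix $\boldsymbol\Gamma$. An orthogonal matrix $\mathbf H$ with rows $h_i$ produces the outputs $\mathbf H\mathbf X$, whose variances are denoted by $\sigma_i^2$.

Moreau and Pesquet [1] measure decorrelation by semicontrasts such as $N^{-1}\sum_i f(\sigma_i^2)$, with $f$ strictly convex. The Karhunen-Loève transform maximizes this criterion, so the *loss* of $\mathbf H$ is

$$\Delta(\mathbf H)\triangleq\frac1N\Big(\operatorname{tr}f(\boldsymbol\Gamma)-\sum_i f(\sigma_i^2)\Big).$$

Two assumptions are made throughout:

**A1.** $S$ is $C^\infty$.

**A2.** $f$ is $C^2$ and $f''>0$ on $[\min S,\max S]$.

Logarithms are in base 2. For a Gaussian field with $S>0$ and $f=-\frac12\log$, the loss is the mutual information of the outputs per sample.

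In [1], wavelet packets and local cosines are used because they give up some decorrelation in exchange for a lower complexity. For stationary signals, the equal subband analysis is asymptotically the best member of a given wavelet packet dictionary [1, Proposition 4]. We ask how favorable this exchange can be when no dictionary is imposed.

**Definition 1** Let $g(\mathbf H)$ be the least number of plane (Givens) rotations in a factorization of $\mathbf H$ into such rotations and signed permutations. The *cost of decorrelation* is

$$C_n(\varepsilon)\triangleq\min\{g(\mathbf H)/N:\ \Delta(\mathbf H)\le\varepsilon\}.$$

The planes and angles may depend on $S$, and the work of finding them is not counted. Define

$$\rho(\omega)\triangleq\operatorname{rank}\begin{pmatrix}0&\nabla S(\omega)^T\\ \nabla S(\omega)&\nabla^2S(\omega)\end{pmatrix},\qquad \bar\rho\triangleq\int_{\mathbb T^d}\rho .$$

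**Theorem** Under A1 and A2, as $\varepsilon\to0$ and uniformly in $n\ge\varepsilon^{-d-2}$,

$$C_n(\varepsilon)=\Big(\frac{\bar\rho}{8}+o(1)\Big)\log\frac1\varepsilon .$$

The $o(1)$ depends on $S$ and $f$. No gain is claimed at practical block sizes.

Sinusoidal transforms are known to approach the Karhunen-Loève performance [2], and block FFTs give $C_n(\varepsilon)=O(\log(1/\varepsilon))$. Fast factorizations of the exact AR(1) transform are given in [3]. Lower bounds on rotation counts are known for generic matrices [4] and for the Fourier matrix [5]. Those bounds concern a prescribed matrix, whereas here the basis is free. We know of no earlier determination of the constant, even for an AR(1) signal. The restriction to rotations matters, since unrestricted arithmetic allows Fourier transforms of length $m$ in $o(m\log m)$ operations [6].

Our lower bound combines Ailon's entropy potential [5] with Tomas's argument in Fourier restriction theory [7]; see [8] for surfaces with some vanishing curvatures. Most of the work lies in the upper bound, where almost every rotation must create the largest possible amount of entropy.

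## 2. A LOWER BOUND FOR ALL BASES

### 2.1. Measuring the loss

Write $e(u)=\exp(2\pi iu)$. Each row $h_i$ is extended by zero to $\mathbb Z^d$, and $\hat h_i(\omega)=\sum_th_i(t)e(-t\cdot\omega)$. Orthogonality gives $\sum_i|\hat h_i|^2=N$. Define

$$V(\mathbf H)\triangleq\frac1N\min_{\boldsymbol\Lambda\text{ diagonal}}\|\mathbf H\boldsymbol\Gamma\mathbf H^T-\boldsymbol\Lambda\|_F^2=\frac1N\sum_i\|(\boldsymbol\Gamma-\sigma_i^2)h_i\|^2 .$$

**Proposition 1** The loss lies between $\frac12(\min f'')V$ and $\frac12(\max f'')V$. Moreover,

$$\frac1N\sum_i\int(S-\sigma_i^2)^2|\hat h_i|^2=V(\mathbf H)+O(1/n).\tag{1}$$

*Proof.* The spectral measure of $\boldsymbol\Gamma$ at $h_i$ has mean $\sigma_i^2$ and is supported in $[\min S,\max S]$. Integrating Taylor's formula for $f$ at $\sigma_i^2$ against this measure and summing over $i$ proves the first claim.

Since $\sigma_i^2=\int S|\hat h_i|^2$, the left side of (1) exceeds $V$ by $\int S^2-\|\boldsymbol\Gamma\|_F^2/N$. This equals $N^{-1}\sum\gamma(t-u)^2$, summed over $t$ inside and $u$ outside the window. It is $O(1/n)$ because $\gamma$ decreases rapidly. ∎

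### 2.2. Measuring the spread of a basis

For a real unit vector, let $\mathcal E(h)\triangleq-\sum_th(t)^2\log h(t)^2$. Ailon's inequality [5] is

$$\sum_i\mathcal E(h_i)\le2g(\mathbf H).\tag{2}$$

Indeed, in each column a rotation redistributes a fixed squared mass between two entries. The entropy changes by at most that mass, and these masses sum to 2.

Two facts about $\rho$ will be used.

**F1.** Where $\nabla S\ne0$, row and column operations show that $\rho-2$ is the rank of $\nabla^2S$ restricted to the tangent hyperplane of the level set. If the level set is written as a graph, implicit differentiation shows that this is also the rank of the Hessian of the graphing function.

**F2.** A smooth function vanishes to infinite order at almost every point of its zero set. Indeed, $\{u=0,\nabla u\ne0\}$ is a null set when $u$ is the function or any of its derivatives. In particular, $\rho=0$ almost everywhere on $\{\nabla S=0\}$.

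The open sets $W_k\triangleq\{\nabla S\neq0,\ \rho\ge k\}$, $1\le k\le d+1$, therefore satisfy $\sum_k|W_k|=\bar\rho$.

**Proposition 2** Fix $\eta\in(0,1)$ and $\chi\in C_c^\infty(W_k)$ with $0\le\chi\le1$. Let $P$ be the filter on $\ell^2(\mathbb Z^d)$ with frequency response $\hat P=\chi\,1_{\{|S-s|\le\delta\}}$. There is $c\in(0,1]$ such that, for all $s$, all $0<\delta\le c$, all $E\subset\mathbb Z^d$ with $|E|\le c\delta^{-k/2}$, and all unit vectors $h$,

$$1-\|1_Eh\|^2\ge\langle h,Ph\rangle-3\sqrt\eta .\tag{3}$$

*Proof.* Put $r=\max(k-2,0)$. By F1, finitely many patches cover $\operatorname{supp}\chi$ on which the level sets are graphs whose Hessians have an invertible $r\times r$ principal block. Stationary phase in these $r$ variables shows that smooth densities on the level sets have Fourier transforms $O((1+|t|)^{-r/2})$, uniformly in the level. This is Littman's estimate [9]. Integrating over the levels in $[s-\delta,s+\delta]$ bounds the impulse response:

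$$|P(t)|=O\big(\delta(1+|t|)^{-r/2}\big).$$

Let $\beta$ be a smooth cutoff equal to 1 on the unit ball, and let $R\ge1$. The filter $P(t)\beta(t/R)$ has frequency response $\int_{\mathbb R^d}\hat P(\omega-v)R^d\hat\beta(Rv)\,dv$. Since $\nabla S\ne0$ on $\operatorname{supp}\chi$, the integral of $\hat P$ over any cube of side $1/R$ is $O(\delta R^{1-d})$. This filter thus has norm $O(\delta R)$. The remaining part of $P$ has entries $O(\delta R^{-r/2})$. Hence

$$\|1_EP1_E\|=O\big(\delta R+|E|\,\delta R^{-r/2}\big).$$

Take $R$ to be a small constant times $1/\delta$, and then take $c$ small. The norm is then at most $\eta$.

As $0\le P\le I$, we get $\|1_EP\|^2\le\eta$ and $\|(I-P)h\|^2\le1-\langle h,Ph\rangle$. So $\|1_Eh\|\le\sqrt\eta+\sqrt{1-\langle h,Ph\rangle}$, and squaring gives (3). ∎

*Proof of the lower bound.* Let $\Delta(\mathbf H)\le\varepsilon$ and $n\ge1/\varepsilon$. Fix $\eta$, choose $\chi_k$ as above with $\int\chi_k\ge|W_k|-\eta$, and use one constant $c$ for all $k$. Let $P_{ik}$ be the filter built from $\chi_k$ at the level $\sigma_i^2$. Take $\delta^2=C\varepsilon/\eta$ with $C$ large. By (1), Chebyshev's inequality and $\sum_i|\hat h_i|^2=N$,

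$$\frac1N\sum_i\langle h_i,P_{ik}h_i\rangle\ge|W_k|-2\eta.\tag{4}$$

The sets $E_{ik}=\{t:h_i(t)^2\ge\delta^{k/2}/c\}$ increase with $k$ and have at most $c\delta^{-k/2}$ elements. If $t$ lies outside exactly $j$ of them, then $-\log h_i(t)^2\ge\frac j2\log\frac1\delta+\log c$. Therefore (3) gives

$$\mathcal E(h_i)\ge\frac12\log\frac1\delta\ \sum_k\big(\langle h_i,P_{ik}h_i\rangle-3\sqrt\eta\big)+\log c .$$

Averaging over $i$ and using (2) and (4), we obtain

$$\frac{g(\mathbf H)}N\ge\frac{\bar\rho-5(d+1)\sqrt\eta}{8}\log\frac1\varepsilon-O_\eta(1).$$

Since $\eta$ is arbitrary, the lower bound follows. ∎

## 3. SUBBAND ANALYSIS WITH FEW ROTATIONS

In this section signals are complex and periodic. Their lengths are powers of two not exceeding $2^L$, where $L$ is large. The unitary DFT of length $m$ is denoted by $F_m$.

A unitary map on $\mathbb C^m$ has *cost* $\kappa$ if it is within $L^{O(1)}2^{-L}$, in operator norm, of a unitary map whose real $2m\times2m$ matrix has $g\le2m\kappa$. Costs add under composition and are averaged under direct sums. Errors add under composition and do not grow under direct sums. Only $L^{O(1)}$ layers will be composed, so the tolerance is preserved.

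A layer of butterflies $(u,v)\mapsto(u+v,u-v)/\sqrt2$ costs $1/2$, and so does a layer of phase factors. The radix-2 FFT therefore costs at most $\log m$. To meet (2), we must remove almost all its phase factors.

### 3.1. Fractional delays

**Proposition 3** Let $\Phi$ be a 1-periodic function with $2\times2$ unitary values and Fourier coefficients $O(\exp(-c\sqrt{|t|}))$. The two-channel cyclic filter $\Phi_m$, with response $\Phi(k/m)$ at DFT index $k$, has cost $O(\log L)$.

*Proof.* Choose $8\le K=O(L^2)$ so that the norms of the coefficients with $|t|\ge K$ sum to at most $2^{-L}$. If $m\le K^2$, use FFTs, at cost $O(\log K)$.

Otherwise, compare $\Phi_m$ with $\Phi_{m/2}\oplus\Phi_{m/2}$, acting on the two halves of the time axis. After truncation to $|t|<K$, these filters agree on inputs supported at cyclic distance at least $K$ from $0$ and $m/2$. Let $\Pi$ project onto these inputs, and put

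$$W=(\Phi_{m/2}\oplus\Phi_{m/2})^{-1}\Phi_m .$$

Then $\|(W-I)\Pi\|\le2^{1-L}$. Since $W$ is unitary, the same bound holds for $\Pi(W-I)$. So $W$ is within $O(2^{-L})$ of a matrix $I\oplus W_0$, where $W_0$ acts on the other $O(K)$ coordinates. The singular values of $W_0$ are $1+O(2^{-L})$. We may thus replace it by its unitary polar factor, which takes $O(K^2)$ rotations.

Halve repeatedly until the length is at most $K^2$. There are $O(m/K^2)$ corrections, in at most $L$ layers, and their total cost is $O(1)$. ∎

The *delay* $T_m(\theta)$ multiplies the DFT at $k\in\{0,\dots,m-1\}$ by $e(-\theta k/m)$. Its response has a jump, so Proposition 3 does not apply directly. We use the polyphase identity: if $m=Mm'$ and $X_a(u)=X(a+Mu)$, then for $0\le j<M$ and $0\le v<m'$,

$$\hat X(m'j+v)=M^{-1/2}\sum_{a=0}^{M-1}e(-aj/M)\,e(-av/m)\,\hat X_a(v).\tag{5}$$

**Proposition 4** The delay $T_m(\theta)$ has cost $O(\log L)$, uniformly in $\theta\in\mathbb R$.

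*Proof.* Integer delays are permutations, so assume $0\le\theta\le1$. Let $\alpha(\xi)=e(-\theta\{\xi\})$, where $\{\xi\}$ is the fractional part. By (5) with $M=2$, the delay acts on the two polyphase components with response

$$\Psi(\xi)=R(\xi)^{-1}\operatorname{diag}\Big(\alpha\big(\tfrac\xi2\big),\alpha\big(\tfrac{\xi+1}2\big)\Big)R(\xi),\qquad R(\xi)=\frac1{\sqrt2}\begin{pmatrix}1&e(-\xi/2)\\1&-e(-\xi/2)\end{pmatrix}.$$

The function $\Psi$ is 1-periodic and is analytic away from the integers.

Recall the Gevrey class, defined by $|u^{(j)}|\le C^{j+1}(j!)^2$. It contains cutoff functions and is stable under products and exponentiation. Its periodic members have Fourier coefficients $O(\exp(-c\sqrt{|t|}))$. Define $\tilde R$ by replacing $\xi/2$ in $R$ with a real 1-periodic Gevrey function equal to $\xi/2$ near 0. Put

$$\Theta\triangleq\Psi\,\tilde R^{-1}\operatorname{diag}(\alpha,1)^{-1}.$$

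On both sides of 0 we have $\alpha(\xi/2)/\alpha(\xi)=e(\theta\xi/2)$. Near 0, therefore,

$$\Theta(\xi)=R(\xi)^{-1}\operatorname{diag}\big(e(\theta\xi/2),\,e(-\theta(\xi+1)/2)\big),$$

and the jump has disappeared. Thus $\Theta$ and $\tilde R$ satisfy Proposition 3, uniformly in $\theta$. In polyphase order,

$$T_m(\theta)=\Theta_{m/2}\,\big(T_{m/2}(\theta)\oplus I\big)\,\tilde R_{m/2}.$$

The costs obey $\kappa(m)\le\frac12\kappa(m/2)+O(\log L)$ and $\kappa(1)=0$. ∎

### 3.2. Equal subbands

The *ideal equal subband analysis* $E_{m,M}$ returns, for each $0\le j<M$, the inverse DFT of $v\mapsto\hat X(m'j+v)$.

We reduce it to a multidimensional DFT and apply the polynomial transforms of Nussbaumer and Quandalle [10]. This plan comes from Harvey and van der Hoeven [11], whose reduction uses non-orthogonal Gaussian resampling. A factorization related to (6) is used with multipole methods in [12]. Proposition 4 lets us carry out the reduction with few rotations.

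**Proposition 5** The map $E_{m,M}$ has cost $\frac12\log M+O(\sqrt{L\log L})$.

*Proof.* Up to permutations, (5) reads

$$E_{m,M}=(F_M\otimes I)\bigoplus_{a=0}^{M-1}T_{m'}(a/M).\tag{6}$$

So it suffices to treat $F_M$. Let $q\ge2$ be a power of two, and write $M=q^pM'$ with $M'<q$. If $p=0$, use the FFT. Otherwise $F_M=(I\otimes F_{M/q})E_{M,q}$. By (6), $F_M$ is a layer of delays followed by $F_q\otimes F_{M/q}$. Iterating, it is $p$ layers of delays followed by $F_q^{\otimes p}\otimes F_{M'}$. The delays cost $O(p\log L)$, and $F_{M'}$ costs at most $\log q$.

On the first of the $p$ axes, let $Z$ be the negacyclic shift. It is a signed permutation with $Z^q=-I$. The matrix $F'=F_q\operatorname{diag}(e(-t/(2q)))_{0\le t<q}$ diagonalizes $Z^2$, with eigenvalue $e(-(2k+1)/q)$ at index $k$.

Along each other axis, apply the block matrix $q^{-1/2}(Z^{2aj})_{0\le j,a<q}$. Since $(Z^2)^{q/2}=-I$, the radix-2 recursion computes it with $\log q$ butterfly layers and powers of $Z$. These powers are free, so the cost is $\frac12\log q$ per axis.

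Now apply $F'$ on the first axis. In slice $k$, every other axis has undergone $F_q$, with its outputs permuted by $j\mapsto(2k+1)j\bmod q$. We have computed $F'\otimes F_q^{\otimes(p-1)}$ up to a permutation. One initial phase layer turns it into $F_q^{\otimes p}$.

The total cost is $\frac12\log M+O(\log q+(p+1)\log L)$, with $p\le L/\log q$. Take $\log q=\lceil\sqrt{L\log L}\rceil$. ∎

### 3.3. Sheared subbands

Consider a $d$-dimensional periodic signal. A *cell* is a set $k_0+G\mathcal B$ of its DFT indices, where $\mathcal B=\prod_j\{0,\dots,m_j-1\}$ and $G$ is an integer unitriangular matrix (upper triangular with unit diagonal). The *channel* of the cell is the inverse DFT of $v\mapsto\hat X(k_0+Gv)$, $v\in\mathcal B$.

**Proposition 6** Let $(G',\mathcal B')$ be another such pair, with $m_j'\le m_j$. Assume that $G^{-1}G'\mathcal B'$ has width at most $\tau m_j$ along each axis $j$. At cost

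$$\tfrac12\log(|\mathcal B|/|\mathcal B'|)+O_d(\sqrt{L\log L}),$$

the channel can be split into signals, each of which is the inverse DFT of $|\mathcal B'|$ of its Fourier coefficients. All but a fraction $2d\tau$ of these signals are channels of cells $k_0'+G'\mathcal B'$ contained in the original cell.

*Proof.* For $a\in\mathbb Z$ and $l\ne j$, consider the permutation $v_j\mapsto v_j+av_l\bmod m_j$ of the Fourier coefficients. At a fixed time index $t_j$, it multiplies frequency $v_l$ by $e(t_jav_l/m_j)$. It is therefore a direct sum of delays along axis $l$, and costs $O(\log L)$.

Put $B=G^{-1}G'$. Let $\pi(v)$ be $B^{-1}v$, with coordinate $j$ reduced modulo $m_j$. By modifying the coordinates in increasing order, we write $\pi$ as a product of at most $d^2$ such permutations of $\mathcal B$. Apply $\pi$, and then apply Proposition 5 along each axis to cut $\mathcal B$ into translates of $\mathcal B'$. This has the stated cost.

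The sets $B(u+\mathcal B')$, with $u\in\prod_jm_j'\mathbb Z$, tile $\mathbb Z^d$. A tile contained in $\mathcal B$ is mapped by $\pi$ onto one of the translates, with its indexing preserved. It thus yields the channel of a cell. Every point of $\mathcal B$ in any other tile lies in the first or last $\lfloor\tau m_j\rfloor$ slices along some axis $j$. Such points form a fraction at most $2d\tau$. ∎

## 4. A BASIS ATTAINING THE BOUND

### 4.1. Subbands adapted to the level sets

Our cells will have sides about $\delta$ across a level set, $\sqrt\delta$ along its curved directions, and a small power of $\delta$ along its flat directions. Such boxes are the Knapp examples of restriction theory, and sheared parabolic tilings also underlie shearlets [13]. The flat directions may turn from point to point, so the cells must be narrowed in stages, in the spirit of [14].

For $0\le r\le d-1$, write $\omega=(x,y,z)\in\mathbb R\times\mathbb R^r\times\mathbb R^{d-1-r}$. Where $S_x\ne0$, let $x=\varphi(s,y,z)$ solve $S=s$ locally. Let $\Omega_r$ be the open set where $S_x\neq0$ and $\varphi_{yy}$ is invertible. On $\Omega_r$, define the following smooth functions of $\omega$, omitting empty blocks:

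$$p=\varphi_y,\quad w=-\varphi_{yy}^{-1}\varphi_{yz},\quad Q=\varphi_{zz}+\varphi_{zy}w,\quad A=\begin{pmatrix}1&p&\varphi_z+pw\\0&I&w\\0&0&I\end{pmatrix}.$$

By F1, $\rho=r+2+\operatorname{rank}Q$. Let $Z_r\subset\Omega_r$ be the set where $Q$ vanishes to infinite order. The next statement is an approximate form of the classical ruling of a hypersurface whose Gauss map has constant rank [15].

**Proposition 7** Fix a compact set $K\subset Z_r$ and an integer $J\ge2$. Let $\ell$ be small, with $\delta\triangleq\ell^J\le\lambda\le\mu\le\ell$ and $\mu^2\le\lambda$. Suppose that $\omega$ is within $O(\ell)$ of $K$ and that

$$\omega'=\omega+A(\omega)\,\big(O(\lambda),O(\mu),O(\ell)\big)^T .$$

Then $S(\omega')-S(\omega)=O(\lambda)$. Moreover, $A(\omega)^{-1}A(\omega')$ and its inverse have the form

$$\begin{pmatrix}1&O(\mu)&O(\lambda)\\0&I&O(\mu)\\0&0&I\end{pmatrix}.\tag{7}$$

*Proof.* The functions $(s,p,z)$ are coordinates on neighborhoods of uniform size near $K$. Let $\partial_z$ denote differentiation at fixed $(s,p)$. Then $\partial_zy=w$, so $\partial_z\omega$ is the last block column $A_3$ of $A$. The function $\psi(s,p,z)=py-\varphi$ satisfies $\partial_p\psi=y$ and $\partial_z\psi=-\varphi_z$. Hence

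$$\partial_z(\varphi_z)=Q,\qquad\partial_zw=\partial_p\partial_z^2\psi=-\partial_pQ .\tag{8}$$

By Taylor's formula, $Q$ and its first derivatives are $O(\ell^J)$ within $O(\ell)$ of $K$. Thus $\partial_zA=O(\delta)$ there.

Let $\omega_1$ have the coordinates $(s,p)$ of $\omega$ and the coordinate $z'$ of $\omega'$. Then

$$S(\omega_1)=S(\omega),\qquad A(\omega_1)=A(\omega)+O(\delta),\qquad\omega_1=\omega+A_3(\omega)(z'-z)+O(\delta).$$

It follows that $\omega'-\omega_1=v+O(\lambda)$, where $v=(pu,u,0)$ and $u=O(\mu)$. Since $v$ is tangent to the level set at $\omega_1$, we get $S(\omega')-S(\omega_1)=O(\lambda+\mu^2)$. Also, $A(\omega_1)^{-1}A(\omega')=I+O(\mu)$.

It remains to bound the corner block. The first row of $A^{-1}$ is $\mathbf n=(1,-\varphi_y,-\varphi_z)$, and $\mathbf nA_3=0$ at every point. The corner block is therefore

$$\big(\mathbf n(\omega_1)-\mathbf n(\omega')\big)A_3(\omega')=u^T(\varphi_{yy}w+\varphi_{yz})(\omega_1)+O(\lambda+\mu^2)=O(\lambda),$$

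by the definition of $w$. Replacing $A(\omega_1)$ by $A(\omega)$ adds $O(\delta)$. The inverse has the same form because $\mu^2\le\lambda$. ∎

### 4.2. Proof of the upper bound

Fix $\eta>0$ and an integer $J\ge2$. Implied constants may depend on them.

*Choice of coordinates.* For an integer $a$, let $v_j(a)$ be the $(j-1)$-th derivative of $(1,a,\dots,a^{d-1})$, divided by $(j-1)!$. The vectors $v_1,\dots,v_d$ form a basis of $\mathbb Z^d$. A given subspace of codimension $j$ meets $\operatorname{span}(v_1,\dots,v_j)$ nontrivially only when a Wronskian of $j$ independent polynomials of degree less than $d$ vanishes at $a$. This happens for at most $d^2$ values of $a$.

At a point where $\nabla S\neq0$, apply this to two subspaces. The first is the tangent hyperplane. The second is the kernel of $\nabla^2S$ restricted to that hyperplane, which has codimension $\rho-1$ in $\mathbb R^d$. Averaging over many values of $a$, we find one for which both intersections are trivial outside a set of measure $\eta$.

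Use this basis on $\mathbb T^d$. This amounts to a unimodular relabeling of the samples. It preserves $\bar\rho$ and turns the window into a parallelepiped of fixed shape. A point where both intersections are trivial now belongs to $\Omega_{\rho-2}$, and $Q=0$ there.

Let $Z_*$ be the set where $\nabla S$ vanishes to infinite order. By F2, there are disjoint compact sets $K_*\subset Z_*$ and $K_r\subset Z_r$, $0\le r\le d-1$, of total measure at least $1-2\eta$.

*Scales.* Let $\tau$ be a small power of $1/2$. Put $\ell=\tau^{2J}$, $\delta=\ell^J$ and, for $1\le i\le J$,

$$\lambda_i=\ell^i,\quad\mu_i=\ell^{(i+1)/2},\quad\nu_i=\ell\tau^{i-1},\quad D_i=\operatorname{diag}(\lambda_i,\ \mu_iI_r,\ \nu_iI_{d-1-r}).$$

The diagonal entries lie in $[\delta,1]$. We have $D_1=\ell I$ and $\|D_i^{-1}D_{i+1}\|\le\tau$.

We work on a complex periodic block with sides $b_j=\delta^{-2(d+1-j)}$. It has $2^L$ samples, where $L=d(d+1)\log(1/\delta)$. The DFT index $k$ corresponds to the frequency $(k_j/b_j)_j$. In frequency units, a unitriangular matrix defines a cell whenever each entry $(j,l)$, $j<l$, is a multiple of $b_l/b_j\le\delta^2$. Every unitriangular matrix can be rounded to such a matrix with error $O(\delta^2)$. After conjugation by any $D_i$, this error is still $O(\delta)$.

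*The tree.* Using Proposition 5, cut the frequency torus into cubes of side $\ell$. For small $\ell$, each cube meets at most one of the compact sets. A cube meeting none is declared *exceptional*. A cube meeting $K_*$ is a leaf, and $S$ varies by $O(\ell^J)=O(\delta)$ on it.

A cube meeting $K_r$ is refined until stage $J$. A cell of stage $i$ consists of the grid points of $\omega_0+A_0D_i[0,1)^d$. It lies in the initial cube, and its unitriangular matrix $A_0$ satisfies

$$D_i^{-1}A(\omega_0)^{-1}A_0D_i=O(1).\tag{9}$$

The cube itself is a cell of stage 1, with $A_0=I$. By (9), Proposition 7 applies to $\omega_0$ and any point of the cell, with $(\lambda,\mu)=(\lambda_i,\mu_i)$.

To refine a cell, let $A_1$ be the rounding of $A(\omega_0)$. A bounded unitriangular matrix has a bounded inverse, so (9) gives

$$D_i^{-1}A_0^{-1}A_1D_{i+1}=O(\tau).$$

Proposition 6 now produces subcells of shape $A_1D_{i+1}[0,1)^d$, apart from a fraction $O(\tau)$ of the outputs. These outputs are declared exceptional.

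Let $\omega_0'$ be the base point of a subcell. The matrix $A(\omega_0')^{-1}A(\omega_0)$ has the form (7). After conjugation by $D_{i+1}$, its three off-diagonal blocks have orders

$$\frac{\mu_i\mu_{i+1}}{\lambda_{i+1}}=\ell^{1/2},\qquad\frac{\lambda_i\nu_{i+1}}{\lambda_{i+1}}=\tau^i,\qquad\frac{\mu_i\nu_{i+1}}{\mu_{i+1}}=\ell^{1/2}\tau^i .$$

So (9) holds at stage $i+1$. The cells of stage $J$ are leaves, and $S$ varies by $O(\lambda_J)=O(\delta)$ on each. Finally, apply a full FFT to every exceptional signal, so that each of its frequencies becomes a leaf. Denote the resulting unitary map by $U$.

*The cost.* The cost of $U$ is the average, over all frequencies, of the costs along the path from the root to the leaf. For a leaf of stage $J$, these costs telescope to $\frac12\log(1/\det D_J)+o(L)$, and

$$\det D_J\ge\delta^{1+r/2}\ell^{2d}=\delta^{(r+2)/2+2d/J}.$$

The cubes meeting $K_r$ have total measure $|K_r|+o(1)$, and $\sum_r(r+2)|K_r|\le\bar\rho$. A cube meeting $K_*$ has path cost $\frac d{2J}\log(1/\delta)+o(L)$. Exceptional frequencies form a fraction at most $2\eta+O(\tau)$, and their paths cost at most $2L$. Hence $U$ has cost

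$$\Big(\frac{\bar\rho}4+\frac dJ+4d(d+1)\eta+o(1)\Big)\log\frac1\delta .\tag{10}$$

The circuit realizing it has error $L^{O(1)}2^{-L}=o(\delta)$.

*The loss.* Let $\mathbf C$ be the circulant operator on the block whose eigenvalues are the values of $S$ on the grid. Its entries are those of the periodized $\gamma$, so it is real and symmetric. The matrix $U\mathbf CU^*$ has one diagonal block per leaf, whose eigenvalues are the values of $S$ on that leaf. It is therefore within $O(\delta)$ of a real diagonal matrix in operator norm. The same holds with the circuit in place of $U$.

Tile $\mathbb Z^d$ by blocks and pair those contained in the window. Use each pair as the real and imaginary parts of one input to the circuit. Leave the remaining $O(Nb_1/n)$ samples unchanged. This defines a real orthogonal matrix $\mathbf H$, with $g(\mathbf H)/N$ bounded by (10).

Let $\boldsymbol\Gamma'$ equal $\mathbf C$ on each paired block and zero elsewhere. Since $\mathbf C\oplus\mathbf C$ is the real form of $\mathbf C$, the matrix $\mathbf H\boldsymbol\Gamma'\mathbf H^T$ is within $O(\delta)$ of a diagonal matrix. For a sample at distance $u$ from the complement of its paired block, the rows of $\boldsymbol\Gamma$ and $\boldsymbol\Gamma'$ differ in norm by at most $2\sum_{|t|\ge u}|\gamma(t)|$. The rapid decay of $\gamma$ gives

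$$\|\boldsymbol\Gamma-\boldsymbol\Gamma'\|_F^2=O(N/b_d+Nb_1/n).$$

By Proposition 1, $\Delta(\mathbf H)\le C(\delta^2+\delta^{-2d}/n)$.

Take the largest $\tau$ for which $C\delta^2\le\varepsilon/2$. Then $\delta^2$ is of order $\varepsilon$. For $n\ge\varepsilon^{-d-2}$ the second term is $O(\varepsilon^2)$, so $\Delta(\mathbf H)\le\varepsilon$ when $\varepsilon$ is small. Substitute $\log(1/\delta)=\frac12\log(1/\varepsilon)+O(1)$ in (10). Since $\eta$ and $1/J$ are arbitrarily small, the Theorem is proved. ∎

## 5. APPLICATIONS TO THE CHOICE OF A BASIS

### 5.1. Use of equal subbands for signals

For $d=1$, we have $\bar\rho=2|\{S'\ne0\}|$. If $S'\neq0$ almost everywhere, as for every nonwhite stable ARMA process, then

$$C_n(\varepsilon)=\big(\tfrac14+o(1)\big)\log(1/\varepsilon).$$

No adaptive tree is needed to attain this value. Apply $E_{M^2,M}$ to paired blocks of length $M^2$. The spectrum varies by $O(1/M)$ on each band, so the loss estimate of Section 4.2 gives $\Delta=O(M^{-2}+M^2/n)$. With $M$ of order $\varepsilon^{-1/2}$, Proposition 5 gives the optimal cost.

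For these spectra, the preference for equal subbands in [1] thus extends beyond any dictionary. With ideal filters implemented as in Section 3, no orthogonal transform reaches the same loss with fewer rotations, to first order.

### 5.2. Use of separable bases for fields

Say that $S$ *varies in every direction* if no nonzero vector $v$ satisfies $v\cdot\nabla S\equiv0$.

**Proposition 8** If $S$ is real-analytic and varies in every direction, then $\bar\rho=d+1$.

*Proof.* Let $r+2$ be the maximum of $\rho$ on $\{\nabla S\ne0\}$. By analyticity it is attained almost everywhere. Suppose that $r<d-1$. In suitable linear coordinates, $\Omega_r$ is nonempty and $Q\equiv0$ on it. By (8), the curves obtained by varying one coordinate of $z$ at fixed $(s,p)$ are straight segments.

So every $\omega\in\Omega_r$ lies on a segment where $S$ is constant. By analyticity, $S$ is constant on the whole line. It is then constant on the closure of that line, which is a coset of a nontrivial subtorus. There are countably many subtori, so one of them serves for a set of $\omega$ of positive measure. For a nonzero $v$ tangent to it, $v\cdot\nabla S$ vanishes on that set, and hence everywhere. This is a contradiction. ∎

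Separable wavelet packets and local cosines, with any trees and filters, have basis vectors which are tensor products of one-dimensional sequences.

**Proposition 9** Assume A1, A2, and that each first partial derivative of $S$ is nonzero almost everywhere. If all rows of $\mathbf H$ are tensor products, $n\ge1/\varepsilon$ and $\Delta(\mathbf H)\le\varepsilon$, then

$$g(\mathbf H)/N\ge\big(\tfrac d4-o(1)\big)\log(1/\varepsilon).$$

*Proof.* Choose a smooth $0\le\chi\le1$ with $\int\chi\ge1-\eta$, supported where all first partial derivatives are nonzero. Define $\delta$ and the filters $P_i$ as in Section 2.2. As in (4), the mean of $\langle h_i,P_ih_i\rangle$ is at least $1-2\eta$.

Write $h_i=\bigotimes_jh_{ij}$ with unit factors, so that $|\hat h_i|^2$ is a product of probability densities. For each $j$, we can fix the other frequencies so that the resulting one-dimensional filter $P$ satisfies $\langle h_{ij},Ph_{ij}\rangle\ge\langle h_i,P_ih_i\rangle$.

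The frequency response of $P$ has integral $O(\delta)$, so $\|1_EP1_E\|\le\eta$ whenever $|E|\le c/\delta$. Inequality (3) follows as before. Taking $E=\{t:h_{ij}(t)^2\ge\delta/c\}$ gives

$$\mathcal E(h_{ij})\ge\big(\langle h_i,P_ih_i\rangle-3\sqrt\eta\big)\log(c/\delta).$$

Entropy is additive over tensor factors. Sum over $j$, average over $i$, apply (2), and let $\eta$ tend to zero. ∎

The spectra of Proposition 8 satisfy these hypotheses. For images with such a spectrum, the optimal constant is $3/8$, while every separable basis requires at least $1/2$, however it is selected and factored.
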